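# A Short Proof of the Convex Regret Bound for Optimistic-AMSGrad without Momentum

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof of the regret bound for Optimistic-AMSGrad in its original setting: convex losses, a compact convex domain, and $\beta_1=0$. The proof shows that one quadratic per round is nonnegative on the domain, and it needs no decomposition of the regret. For non-increasing step sizes, it gives the original bound with the first term halved and the second term removed. The original theorem was stated for arbitrary step sizes, and we show that it is false in that generality. Our proof gives a corrected bound that holds for all positive step sizes and can hold with equality. It implies the original bound for every schedule that first rises and then falls.

## 1 INTRODUCTION

Adaptive gradient methods such as AdaGrad (Duchi et al. (2011); McMahan & Streeter (2010)), Adam (Kingma & Ba (2015)) and AMSGrad (Reddi et al. (2018)) are standard tools for training large models. They give each coordinate its own learning rate. Optimistic online learning (Chiang et al. (2012); Rakhlin & Sridharan (2013)) offers a second source of speed: the learner acts on a guess of the next gradient and is charged for the error of that guess.

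Optimistic-AMSGrad joins the two ideas. It was proposed in a paper that we cite as [OAG], whose main theorem bounds the regret for convex losses on a bounded domain when $\beta_1=0$. The proof follows the usual analysis of optimistic mirror descent, of which the shortest adaptive version we know is due to Kamalaruban (2016). That analysis splits the regret of a round into three inner products, bounds each one, and cancels the extra distances that these bounds create.

In this paper, we replace that calculation with one observation. *After adding a constant that accounts for the error of the guess, the quadratic minimized by the auxiliary update is nonnegative on the whole domain.* It therefore lies above half the squared distance to its minimizer. Evaluated at the benchmark, this statement is already the regret inequality for the round.

One clause of the original theorem cannot be proved. The bound is asserted for every step size sequence, and Section 4 gives a one-dimensional counterexample. In the setting above, we prove a corrected bound for all positive step sizes (Theorem 1). It strengthens the original bound for non-increasing step sizes, and it implies the original bound for unimodal ones (Corollary 1). Appendix A discusses related works, and Appendix B contains the complete proof of the theorem.

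## 2 PRELIMINARIES

Division, squares, square roots, maxima and inequalities of vectors are taken coordinatewise. We write $x[i]$ for the $i$-th coordinate of $x$, and $s_+:=\max(s,0)$. For $c\in\mathbb R^d$ with positive entries, let
$$\|x\|_c^2:=\sum_{i=1}^d c[i]\,x[i]^2 .$$

### 2.1 OPTIMISTIC ONLINE LEARNING

Let $\mathcal K\subset\mathbb R^d$ be nonempty, compact and convex, with $\|x-y\|_\infty\le D_\infty$ for all $x,y\in\mathcal K$. In round $t$, the learner receives a guess $m_t\in\mathbb R^d$ and plays $w_t\in\mathcal K$. It then observes a gradient, or subgradient, $g_t$ of a convex loss $\ell_t$ at $w_t$. Its regret against a benchmark $w^*\in\mathcal K$ is
$$\mathrm{Regret}_T:=\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(w^*)\big).$$
Nothing is assumed about the quality of the guesses.

### 2.2 OPTIMISTIC-AMSGRAD

Algorithm 1 is the method of [OAG] with $\beta_1=0$. We write $z_t$ for the auxiliary iterate called $w_{t-1/2}$ there.

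> **Algorithm 1** Optimistic-AMSGrad with $\beta_1=0$
>
> 1. Parameters: $\beta_2\in[0,1]$, $\epsilon>0$, and step sizes $\eta_t>0$.
> 2. Start from $z_1\in\mathcal K$ and $\hat v_0=v_0=\epsilon\mathbf 1$. For $t=1,\dots,T$, run lines 3–6.
> 3. With $b_t:=\sqrt{\hat v_{t-1}}/\eta_t$, play $w_t=\arg\min_{x\in\mathcal K}\ \langle m_t,x\rangle+\frac12\|x-z_t\|_{b_t}^2$.
> 4. Observe $g_t$.
> 5. Set $v_t=\beta_2v_{t-1}+(1-\beta_2)(g_t-m_t)^2$ and $\hat v_t=\max(\hat v_{t-1},v_t)$.
> 6. With $a_t:=\sqrt{\hat v_t}/\eta_t$, set $z_{t+1}=\arg\min_{x\in\mathcal K}\ \langle g_t,x\rangle+\frac12\|x-z_t\|_{a_t}^2$.

Lines 3 and 6 project $z_t-\eta_tm_t/\sqrt{\hat v_{t-1}}$ and $z_t-\eta_tg_t/\sqrt{\hat v_t}$ onto $\mathcal K$. The projections use the corresponding weighted norms, as in equations (7) and (8) of [OAG].

The initialization in [OAG] is the case $m_1=0$, for which $w_1=z_1$. We allow any $m_1$, provided that $w_1$ obeys line 3. The original proof uses the same condition in its inequality (10) at $t=1$.

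## 3 THEORETICAL ANALYSIS OF OPTIMISTIC-AMSGRAD

We first recall the bound in question. Let $\eta_{\min}:=\min_{t\le T}\eta_t$ and $\|x\|_{\psi_t^*}^2:=\sum_i x[i]^2/\hat v_t^{1/2}[i]$. Theorem 1 of [OAG] asserts that
$$
\mathrm{Regret}_T\le \frac{D_\infty^2}{\eta_{\min}}\sum_{i=1}^d\hat v_T^{1/2}[i]+\frac{B_{\psi_1}(w^*,z_1)}{\eta_1}+\sum_{t=1}^T\frac{\eta_t}{2}\|g_t-m_t\|_{\psi_{t-1}^*}^2. \tag{1}
$$
The Bregman divergence $B_{\psi_1}(w^*,z_1)$ is either $\|w^*-z_1\|^2_{\sqrt{\hat v_1}}$ or half of it, depending on how $\psi_1$ is normalized. Our statements about (1) hold for both choices.

We prove the following result in Appendix B.

**Theorem 1.** *Let $\beta_1=0$, let $\mathcal K$ be compact and convex with $\ell_\infty$-diameter at most $D_\infty$, and let the losses be convex. For every $w^*\in\mathcal K$ and every sequence of positive step sizes, Algorithm 1 satisfies*
$$
\mathrm{Regret}_T\le\frac{D_\infty^2}{2}\,V_T+\sum_{t=1}^T\frac{\eta_t}{2}\|g_t-m_t\|_{\psi_{t-1}^*}^2, \tag{2}
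$$
*where $V_T:=\sum_{t=1}^T\sum_{i=1}^d\big(a_t[i]-a_{t-1}[i]\big)_+$ and $a_0:=0$.*

*If the step sizes are non-increasing, then $V_T=\eta_{\min}^{-1}\sum_i\hat v_T^{1/2}[i]$. In that case (1) holds with its first term halved and its second term removed.*

The non-increasing case covers both schedules used in [OAG], namely $\eta_t=\eta$ and $\eta_t=\eta/\sqrt t$. The spare factor of two also pays for a warm-up phase, as we show in Appendix C.

**Corollary 1.** *In the setting of Theorem 1, suppose that $\eta_1\le\dots\le\eta_k$ and $\eta_k\ge\dots\ge\eta_T$ for some $1\le k\le T$. Then (1) holds, even with its second term removed.*

Bounds (1) and (2) charge the same amount for wrong guesses. They differ in how they treat the step sizes. The first term of (1) sees only the smallest step, while (2) pays each time an effective learning rate $1/a_t[i]$ falls. The next section shows that this difference matters.

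## 4 CHOOSING $\eta_t$

**Proposition 1.** *There are instances with $\mathcal K=[0,1]$, linear losses, $|g_t|=1$ and $m_t=0$ for which (1) fails. There are also such instances, with arbitrarily large $T$, for which (2) is an equality.*

*Proof.* Take $\epsilon=1$, $z_1=1$, $w^*=0$ and $0<h\le\frac12$. Let $\ell_t(w)=g_tw$, where $(g_t,\eta_t)$ repeats the cycle
$$(1,h),\qquad(1,h),\qquad(-1,2h).$$
Since $(g_t-m_t)^2=1$, we have $v_t=\hat v_t=1$ for every $\beta_2$. Hence $w_t=z_t$ repeats the cycle $1,\ 1-h,\ 1-2h$. Each cycle adds $1+(1-h)-(1-2h)=1+h$ to the regret.

For the first claim, let $T=3n$ and $h=1/\sqrt n$ with $n\ge10$. The regret is $n+\sqrt n$. The right side of (1) is at most $2/h+2hn=4\sqrt n$, which is smaller.

For the second claim, let $T=3n-1$ and $h=\frac12$ with $n\ge1$. The omitted round $3n$ would have zero loss, so the regret is $3n/2$. The weights $a_t$ repeat $2,2,1$, so $V_T=n+1$. Also $\sum_t\eta_t/2=n-\frac12$. The right side of (2) is therefore $\frac{n+1}{2}+n-\frac12=\frac{3n}{2}$. ∎

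In the first example, the regret is linear in $T$ while (1) is of order $\sqrt T$. Enlarging the constants therefore cannot make (1) valid for all step sizes. The second example shows that neither factor $\frac12$ in (2) can be lowered.

## 5 CONCLUSION

For convex losses on a compact convex domain and $\beta_1=0$, the regret bound of Optimistic-AMSGrad follows from the nonnegativity of one quadratic per round. The only properties of $\hat v_t$ that the proof uses are that it is positive and non-decreasing. The original bound holds for unimodal step sizes and fails for some oscillating ones, while (2) holds for all positive step sizes. Like the original theorem, our results do not address $\beta_1>0$.

## A COMPARISON TO RELATED WORKS

### A.1 COMPARISON TO ANALYSES OF TWO-STEP OPTIMISTIC MIRROR DESCENT

The proofs of Rakhlin & Sridharan (2013), Kamalaruban (2016) and [OAG] start from
$$\langle g_t,w_t-w^*\rangle=\langle g_t-m_t,w_t-z_{t+1}\rangle+\langle m_t,w_t-z_{t+1}\rangle+\langle g_t,z_{t+1}-w^*\rangle .$$
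They bound the first term by the Hölder and Young inequalities. They bound the other two by three-point inequalities, which produce six Bregman divergences. Four of these are distances among $w_t$, $z_t$ and $z_{t+1}$, and they must be cancelled or discarded to reach a bound like (1). Related calculations go back to Nemirovski (2004) and to Popov (1980), whose argument is reviewed by Orabona (2026).

Our one-round inequality (4) is of this known type. Kamalaruban (2016), extending Chiang et al. (2012), proves it when both updates of a round use the same regularizer, which here would mean $a_t=b_t$.

Our derivation rests on the same two optimality conditions, and completing a square does the work of Young's inequality. The saving comes from proving a lower bound at every point of $\mathcal K$ before $z_{t+1}$ is mentioned. The three-term split and the subsequent cancellations then disappear, and the mismatch between the two metrics costs only the remark that $a_t\ge b_t$. The earlier mirror descent analyses also cover non-quadratic regularizers, which this theorem does not need.

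### A.2 COMPARISON TO SINGLE-PROJECTION METHODS

Joulani et al. (2017) and Orabona (2019) analyze an optimistic method by viewing it as ordinary mirror descent on the vectors $g_t+m_{t+1}-m_t$. That method projects once per round. On a constrained domain its iterates generally differ from those of Algorithm 1, so its guarantee is a different theorem. The framework of Joulani et al. (2017) also permits non-monotone regularization.

### A.3 OTHER IDEAS THAT WE USE

Lemma 1 below is standard. It is the quadratic case of the proximal inequality of Chen & Teboulle (1993) and Tseng (2008). Bounding the optimal value of a model, and then using its growth around the optimizer, is familiar from the estimate sequences of Nesterov (2004). Nesterov (2007) also argues through optimal values in analyzing dual extrapolation.

The final summation by parts is that of Zinkevich (2003), in the coordinatewise form used for AdaGrad. The period-three linear losses of Section 4 follow the pattern of the counterexample to Adam in Reddi et al. (2018).

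## B PROOF OF THEOREM 1

**Lemma 1.** *Let $q$ be a quadratic with Hessian $\mathrm{diag}(c)$, where $c>0$, and let $p$ minimize $q$ over $\mathcal K$. If $q(p)\ge0$, then $q(x)\ge\frac12\|x-p\|_c^2$ for all $x\in\mathcal K$.*

*Proof.* We have $q(x)=q(p)+\langle\nabla q(p),x-p\rangle+\frac12\|x-p\|_c^2$. The middle term is nonnegative, because $p$ is a minimizer and the segment from $p$ to $x$ lies in $\mathcal K$. ∎

*Proof of Theorem 1.* Fix $t$ and put $e_t:=g_t-m_t$. By line 3, the left side below is minimized over $\mathcal K$ at $x=w_t$, where it is nonnegative. So Lemma 1 gives
$$
\langle m_t,x-w_t\rangle+\tfrac12\|x-z_t\|_{b_t}^2\ \ge\ \tfrac12\|x-w_t\|_{b_t}^2\qquad(x\in\mathcal K). \tag{3}
$$

Add $\langle e_t,x-w_t\rangle+\frac12\|e_t\|_{1/b_t}^2$ to both sides, which completes the square on the right. Since $a_t\ge b_t$, for every $x\in\mathcal K$ we get
$$
Q_t(x):=\langle g_t,x-w_t\rangle+\tfrac12\|x-z_t\|_{a_t}^2+\tfrac12\|e_t\|_{1/b_t}^2\ \ge\ \tfrac12\|x-w_t+e_t/b_t\|_{b_t}^2\ \ge\ 0 .
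$$

By line 6, $z_{t+1}$ minimizes $Q_t$ over $\mathcal K$. So Lemma 1 gives $Q_t(w^*)\ge\frac12\|w^*-z_{t+1}\|_{a_t}^2$, that is,
$$
\langle g_t,w_t-w^*\rangle\le\tfrac12\|w^*-z_t\|_{a_t}^2-\tfrac12\|w^*-z_{t+1}\|_{a_t}^2+\frac{\eta_t}{2}\|g_t-m_t\|_{\psi_{t-1}^*}^2. \tag{4}
$$

Now sum (4) over $t$. By convexity, the left sides add up to at least $\mathrm{Regret}_T$. Since $a_0=0$, the distance terms add up to
$$
\frac12\sum_{t=1}^T\sum_{i=1}^d\big(a_t[i]-a_{t-1}[i]\big)\big(w^*[i]-z_t[i]\big)^2-\frac12\|w^*-z_{T+1}\|_{a_T}^2\ \le\ \frac{D_\infty^2}{2}V_T .
$$
This proves (2).

If $\eta_t$ is non-increasing, then $a_t$ is non-decreasing. Hence $V_T=\sum_ia_T[i]=\eta_{\min}^{-1}\sum_i\hat v_T^{1/2}[i]$. ∎

## C PROOF OF COROLLARY 1

Fix a coordinate $i$ and write $s_t:=\hat v_t^{1/2}[i]$, which is non-decreasing in $t$. We have $a_1[i]=s_1/\eta_1$. For $2\le t\le k$, the inequalities $\eta_1\le\eta_{t-1}\le\eta_t$ give
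$$\big(a_t[i]-a_{t-1}[i]\big)_+\le\frac{s_t-s_{t-1}}{\eta_t}\le\frac{s_t-s_{t-1}}{\eta_1}.$$
So rounds $1,\dots,k$ contribute at most $s_k/\eta_1$ to $V_T$ in this coordinate.

From round $k$ onward, $a_t[i]$ is non-decreasing. The remaining rounds therefore contribute $a_T[i]-a_k[i]\le s_T/\eta_T$.

Summing over $i$ gives $V_T\le2\eta_{\min}^{-1}\sum_i\hat v_T^{1/2}[i]$. Substituting this into (2) gives (1) without its nonnegative second term. ∎
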